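# Asymptotically Exact Growth of Planar Diffusion-limited Aggregates with Many Simultaneous Walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-lattice *diffusion-limited aggregation* (DLA) in the plane is grown with order $N$ Brownian walkers in motion at once and no test for interferences. The walkers are launched at Poisson times from a circle whose radius is comparable to the cluster size $L$, and are equilibrated before growth begins. It is proved that for $N\le L^a$, with $a<\sqrt3-1=0.732\ldots$, the whole ordered list of particles added while the cluster size increases by a constant factor has the DLA distribution, up to a total variation error that vanishes as a power of $L$. This exponent uses a recent preprint on conformal maps; older published estimates give $a<0.66$. Conversely, for suitable off-center clusters and $N\le L^{5/4}$, the output is distinguishable from DLA once $N$ greatly exceeds the square root of the mean mass added. Raising the exponent above $3/4$ would therefore improve Kesten's growth exponent.

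## I. Introduction

The subject of this paper is the rule that, in diffusion-limited aggregation [1], only one particle moves at a time. We ask the following question: How many walkers can move at once before any statistical test can tell that the rule has been broken? The test may use the exact position of every particle and the exact order of arrival.

Moriarty, Machta, and Greenlaw [2] identified *interferences* as the obstacle to running walkers together. An interference occurs when one member of a group of walkers sticks to another. Their algorithm stays exact by ending each group at its first interference. For a cluster of size $L$ they estimated that this allows groups of $L^{D_2/2}\approx L^{0.45}$ walkers, where $D_2$ is the second generalized dimension. In that formalism Makarov's theorem [3] gives $D_2\le1$, so the exponent cannot exceed $1/2$.

We show that, in two dimensions, interferences need not be detected at all. If equilibrated walkers arrive in a Poisson stream and diffuse on a common clock, then $L^{0.73}$ of them may be present together and the output is still asymptotically that of DLA. The exponent rests on the preprint [4]; the published bounds of Ref. [5] give every exponent below $0.66$. No scaling hypothesis is used. If the walkers are re-equilibrated each time the cluster doubles in size, the errors are summable over the entire infinite growth.

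The heuristic reason is as follows. Around a frozen cluster, a Poisson stream produces independent hits with exactly the right distribution, however many walkers are present. When the cluster grows, the equilibrium population falls, and the surplus walkers are the only source of error. There are about $N$ of them per doubling of the size. If they are well spread among the $M$ particles added, they are hidden by fluctuations of order $\sqrt M$. Our main task is to prove that they are well spread, whatever the shape of the cluster. We also give a family of initial clusters for which the limit $\sqrt M$ cannot be exceeded.

Section II collects background material, and Sec. III reviews earlier work. The algorithm and the theorems are stated in Sec. IV. Section V bounds the error of the main loop, using an estimate proved in Sec. VI. Section VII proves the converse, and Sec. VIII concludes.

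## II. Introduction to Harmonic Measure and Relative Entropy

We identify the plane with $\mathbb C$, take the particle diameter as the unit of length, and write $B(z,r)$ for a closed disc. A *cluster* $K$ is a connected finite union of discs $B(x,1)$. A walker sticks when its center enters $K$. Let $\omega_K$ be harmonic measure from infinity. DLA is the process
$$x_i\sim\omega_{K_{i-1}},\qquad K_i=K_{i-1}\cup B(x_i,1).$$

Fix $0<\eta<1$. A *stage of size $L$* starts from any cluster $K_0\subset B(0,L)$ of diameter at least $\eta L$. It ends at the first index $M$ with $K_M\not\subset B(0,L)$. In DLA the $x_i$ are 1-separated, so $M\le CL^2$. Let $U$ be the open disc of radius $2L$ about the origin. Throughout, $L$ is large, and constants may depend on $\eta$ and on fixed exponents, but not on $K_0$, $L$, or $N$.

### Potential theory

Brownian motion has generator $\Delta$. Let $G_K(z,y)$ be its occupation density before hitting $K$, and put $u_K=G_K(\infty,\cdot)$. This function is continuous and subharmonic, vanishes on $K$ and in its holes, and satisfies
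$$\Delta u_K=\omega_K,\qquad u_K(z)=\frac1{2\pi}\log\frac{|z|}{\operatorname{cap}K}+o(1)\quad(z\to\infty).$$
Since $\operatorname{cap}K\ge\frac14\operatorname{diam}K$, throughout a stage we have $u_K\le C$ on $B(0,100L)$. Also $u_K\ge c$ on $\partial U$.

Let $p_r(y)$ be the probability that Brownian motion from $y$ reaches distance $r$ before hitting $K$. We use three standard facts, for $r\le8L$; see Ref. [6] for background.

**(F1)** Beurling's estimate gives $p_r(y)\le C(\operatorname{dist}(y,K)/r)^{1/2}$.

**(F2)** If $B(z,r)$ meets $K$, then $K\cap B(z,2r)$ contains a continuum of diameter at least $cr$. Consequently, from any starting point, the mean time spent in $B(z,r)$ before hitting $K$ is at most $Cr^2$. The Poincaré inequality for functions vanishing on such a continuum, together with subharmonicity, gives
$$\max_{B(z,2r)}u_K^2\le C\int_{B(z,4r)}|\nabla u_K|^2 .$$

**(F3)** If $h\ge0$ is subharmonic near $B(x,2)$, then $\Delta h(B(x,1))\le C\max_{B(x,2)}h$. This follows by testing against a cutoff function.

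### Integral means

Let $\mathcal B(t)$ be the supremum, over bounded univalent maps $f$ of the unit disc, of
$$\limsup_{s\uparrow1}\frac{\log\int_0^{2\pi}|f'(se^{i\theta})|^t\,d\theta}{\log(1/(1-s))}.$$
Call $\tau\in(0,2)$ *admissible* if $\tau+\mathcal B(-\tau)<2$.

Hedenmalm and Shimorin [5] proved $\mathcal B(-1)\le0.403$ and $\mathcal B(-2)\le1.218$. Since $\mathcal B$ is convex, $\tau=1.32$ is admissible. Binder, Ivrii, Prause, and Smirnov [4] prove $\mathcal B(t)\le t^2/4$ for $|t|\le2$, which makes every $\tau<2\sqrt3-2$ admissible.

We need constants that are uniform in $f$, and include the argument for completeness.

**Lemma 1.** *Let $\tau>0$ and $\kappa>\mathcal B(-\tau)$. Every univalent $f$ with $f(0)=0$, $f'(0)=1$, and $|f|\le A$ satisfies*
$$\int_0^{2\pi}|f'(se^{i\theta})|^{-\tau}d\theta\le C_A(1-s)^{-\kappa},\qquad 0<s<1. \tag{2.1}$$

*Proof.* The univalent self-maps of the disc fixing $0$ form a locally compact space under locally uniform convergence. It is covered by the closed sets on which (2.1) holds with constant $1,2,\ldots$. By Baire's theorem one of these contains a neighborhood of some map $g$.

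Consider the univalent root transform $\psi(\zeta)=s_0A^{-1/j}f(\zeta^j)^{1/j}$. For $s_0<1$ close to $1$ and $j$ large, chosen independently of $f$, the map $g\circ\psi$ lies in that neighborhood. Since $|\psi|\le s_0$ and $|f(\zeta)/\zeta|\ge1/4$, we have $|(g\circ\psi)'(\zeta)|\le C_A|f'(\zeta^j)|$. This gives (2.1). ∎

### Relative entropy

For finite measures put
$$\mathcal H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu+|\mu|-|\nu|,$$
where $|\mu|$ is the total mass. This quantity does not increase when one Markov kernel is applied to both measures. For probability measures, Pinsker's inequality gives $\|\nu-\mu\|_{\rm TV}^2\le\frac12\mathcal H(\nu|\mu)$. For densities $u\le v$ the integrand of $\mathcal H$ is
$$\phi(u,v)=v-u-u\log\frac vu=\int_u^v\log\frac vs\,ds\le\frac{(v-u)^2}{v}. \tag{2.2}$$

## III. Previous Parallel Methods for DLA

The closest predecessor of our algorithm is the parallel DLA (PDLA) of Kaufman, Vespignani, Mandelbrot, and Woog [7]. It keeps $N$ walkers in motion and replaces each one as it sticks. Their simulations show a crossover from the multiparticle aggregation studied by Voss [8] to the geometry of DLA. Reference [2] explains the crossover by the rarity of interferences. Neither paper bounds the distance between the two distributions. Our scheme replaces their launching rule by Poisson launching, and this change is essential to the proof.

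The algorithm of Ref. [2], and the faster one of Tillberg and Machta [9], obtain exact DLA by finding and correcting conflicts between walks. Rigorous work on multiparticle aggregation, such as Refs. [10,11], has mainly concerned the speed of growth. We know of no earlier total variation comparison with DLA for a diverging number of simultaneous walkers.

Several ingredients below are borrowed. The Poisson output of a frozen cluster is the output theorem for an infinite-server queue [12]. Sly [11] used the fact that free walkers remain Poisson when one conditions on the growth history. Halsey [13] related the growth of capacity to the third moment of harmonic measure, and Losev and Smirnov [14] made rigorous use of that relation. The orthogonality in Sec. VI is a form of Hadamard's variational formula, and we combine it with the Rademacher–Menshov maximal argument.

## IV. Concurrent Algorithm for DLA

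Given $K_0$, $L$, and $N\ge1$, one stage consists of the following steps.

1. Launch walkers at the times of a Poisson process on $\mathbb R$ of rate $\lambda=N/L^2$, from independent uniform points of $\partial U$.

2. Let them perform independent Brownian motions. Time spent outside $U$ is not counted, so a walker that leaves reappears at once at its point of return.

3. Before time $0$, keep the cluster frozen and discard the walkers that reach it.

4. After time $0$, attach each walker as soon as it lies in the current cluster. Let all the others continue undisturbed.

5. Stop when the cluster first leaves $B(0,L)$, and discard the remaining walkers.

A new disc may cover other walkers. We call this an *overlap*, and attach the covered walkers immediately in order of launch.

The mean population at time $0$ is $\lambda\int_Uu_{K_0}$, which lies between $cN$ and $CN$. Step 3 need not really last forever: by (5.5) below, a warm-up of duration $CL^2\log L$ changes the law by at most $\lambda L^{-20}$ in total variation.

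Let $P$ be the law of the list $(x_1,\ldots,x_M)$ under DLA, and $Q$ its law under the algorithm.

**Theorem 1.** *Let $\tau$ be admissible and $1\le N\le L^2$. For every stage of size $L$,*
$$2\|P-Q\|_{\rm TV}^2\le\mathcal H(P|Q)\le C\left(\frac NL+\frac{N^2}{L^\tau}\right)\log^4L. \tag{4.1}$$
*In particular, if $N\le L^a$ with $a<\tau/2$, the distance is $O(L^{-c})$. Every $a<0.66$ is allowed by Ref. [5], and every $a<\sqrt3-1$ by Ref. [4].*

**Corollary.** *Fix such an $a>0$. Grow DLA sequentially from a seed at the origin until it leaves $B(0,L_0)$. Then run concurrent stages with $L=2^kL_0$ and $N=L^a$, for $k=1,2,\ldots$. The resulting infinite list is within $O(L_0^{-c})$ of DLA in total variation.*

*Proof.* Each stage has $\eta=1/2$. By the chain rule for relative entropy, the bounds (4.1) add to a convergent series with sum $O(L_0^{-c})$. ∎

For the converse, put $\rho=\eta L$ and $z_0=L/2$. Take any cluster $K_0\subset B(z_0,\rho)$ whose projection on the real axis has length at least $\rho$. Let $m$ be the first index with $K_m\not\subset B(z_0,8\rho)$, and let $\bar m\le CL^2$ be its mean under DLA.

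**Theorem 2.** *Fix a sufficiently small $\eta$, and let $L\to\infty$ with $K_0$ as just described. If $N\le L^{5/4}$ and $N^2/\bar m\to\infty$, then $\|P-Q\|_{\rm TV}\to1$.*

Theorem 1 covers these stages. Its conclusion therefore fails for $N=L^a$ with $1<a\le5/4$. If it holds for some $a\le1$, then $\bar m\ge cL^{2a}$. Kesten's bound [15], proved on the lattice, gives the mass exponent $3/2$, and to our knowledge this has not been improved on or off the lattice. Any $a>3/4$ would improve it for the off-lattice mean mass $\bar m$.

## V. Analysis of the Error in the Main Loop

Write $u_i=u_{K_i}$ and $\omega_i=\omega_{K_i}$, with $u_i=u_0$ for $i<0$. The effect of the $i$th particle on the field, and its conditional mean under DLA, are
$$\delta_i=u_{i-1}-u_i\ge0,\qquad w_i=\mathbb E_P[\delta_i\mid x_1,\ldots,x_{i-1}].$$
The following estimate is proved in Sec. VI.

**Proposition.** *Let $\tau$ be admissible. For every possible DLA list in a stage,*
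$$\int_U\max_{i\le M}w_i\le CL^{2-\tau}\log^2L,\qquad \int_U\max_{i\le M}\delta_i^2\le C\log^3L. \tag{5.1}$$

We now deduce Theorem 1. We record the attachment times $t_i$ as well as the positions, with $t_0=0$. Under $P$, let these times be a Poisson process of rate $\lambda$, independent of the positions. Recording them can only increase the relative entropy.

### The free walkers

The average of $G_K(\cdot,z)$ over $\partial U$ is $u_K(z)$ for $z\in U$. Hence the walkers that have always avoided a fixed cluster $K$ have density $\lambda u_K$ in $U$. They strike $K$ with intensity $\lambda\,dt\,\omega_K(dx)$.

Fix a history through the $i$th attachment, with no earlier overlap. Let $\lambda v_i$ be the density, at time $t_i$, of the paths that avoided the growing cluster at all earlier times. Then
$$u_{i-1}\le v_i\le u_0.$$
Mark each such path, and each path launched later, by the pair $(s,x)$ for which it first lies in $K_i$ at time $t_i+s$ and position $x$, with $s\ge0$. Let $\mu_i$ be the intensity of the marks. The paths that avoided $K_i$ before $t_i$ contribute
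$$\nu_i=\lambda\,ds\,\omega_i(dx),$$
so $\nu_i\le\mu_i$.

An atom of $\mu_i$ at $s=0$ represents overlaps. There is no time atom at $s>0$, because launch times have Lebesgue intensity and a path spends zero time on $\partial K_i$.

Conditionally on the history, the unattached paths form a Poisson process, with the original intensity restricted by the avoidance condition. This follows by induction. If there is no mark at $s=0$, the earliest mark is the next attachment. Given that mark, the paths with later marks are still Poisson.

### Entropy balance

On $s>0$, the next attachment has law $e^{-\mu_i[0,s]}\mu_i(ds\,dx)$ under $Q$, and $e^{-\lambda s}\nu_i(ds\,dx)$ under $P$. Let $S=t_{i+1}-t_i$, and let a superscript $S$ denote restriction to $0\le s\le S$. Since $P(S\ge s)=e^{-\lambda s}$, Fubini's theorem shows that the relative entropy of this step is the mean over $S$ of $\mathcal H(\nu_i^S|\mu_i^S)$.

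For fixed $S$, run each walker for the period $[t_i,t_i+S]$ with $K_i$ frozen. Record its mark if it is absorbed, and its final position otherwise. This is a Markov kernel. Apply it to the densities $\lambda u_i$ and $\lambda v_i$, each supplemented by the same new launches. Since $u_i$ is stationary, we obtain
$$\mathcal H(\nu_i^S|\mu_i^S)+\lambda\int_U\phi(u_i,v_{i+1})\le\lambda\int_U\phi(u_i,v_i). \tag{5.2}$$

Sum over $0\le i<M$, using $v_0=u_0$. The chain rule and (2.2) give
$$\mathcal H(P|Q)\le\lambda\,\mathbb E_P\int_U\sum_{i=1}^MJ_i, \tag{5.3}$$
where
$$J_i=\phi(u_i,v_i)-\phi(u_{i-1},v_i)=\int_{u_i}^{u_{i-1}}\log\frac{v_i}s\,ds\ge0. \tag{5.4}$$

### Walkers remember only the recent past

By (F2), the mean time to hit $K_0$ is at most $CL^2$ from any point. The Markov property gives an exponential tail on this scale. We may thus choose $T=C_1L^2\log L$ so that
$$\Pr(\text{lifetime}>T)+\int_T^\infty\Pr(\text{lifetime}>t)\,dt\le L^{-20}. \tag{5.5}$$
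Let $\lambda\vartheta$ be the density of walkers older than $T$ that have avoided $K_0$. Then $\int_U\vartheta\le L^{-20}$.

Put $n=\lceil C_2N\log L\rceil$, with $C_2$ large. Except with $P$-probability $L^{-20}$, each window $[t_i-T,t_i]$ with $i\le M$ contains at most $n$ attachments. A walker younger than $T$ has then avoided $K_{i-1-n}$ throughout its life, where negative indices again mean $0$. Therefore
$$v_i\le u_{i-1-n}+\vartheta. \tag{5.6}$$

Fix $z\in U$. We always have $\sum_iJ_i\le\int_0^{u_0}\log(u_0/s)\,ds\le C$, so the exceptional event is negligible. The indices with $u_{i-1}(z)<L^{-20}$ contribute at most $CL^{-20}\log L$ in total. For the other indices, (2.2) and (5.6) give
$$J_i=\delta_i\log\frac{v_i}{u_{i-1}}+\phi(u_i,u_{i-1})\le\delta_i\log\frac{u_{i-1-n}}{u_{i-1}}+\vartheta+\frac{\delta_i^2}{u_{i-1}}. \tag{5.7}$$
These indices form an initial segment. Telescoping over them yields
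$$\sum_i\log\frac{u_{i-1-n}}{u_{i-1}}\le Cn\log L,\qquad\sum_i\frac{\delta_i}{u_{i-1}}\le C\log L.$$

Both the logarithm on the right of (5.7) and membership of $i$ in the segment are determined by $x_1,\ldots,x_{i-1}$. In expectation we may therefore replace the factor $\delta_i$ of that logarithm by $w_i$. Thus
$$\mathcal H(P|Q)\le C\lambda\log L\;\mathbb E_P\int_U\Big(n\max_iw_i+\max_i\delta_i\Big)+O(L^{-10}).$$
By (5.1) and Cauchy–Schwarz, $\int_U\max_i\delta_i\le CL\log^{3/2}L$. Substituting this and the first bound of (5.1) proves (4.1). ∎

## VI. Response of the Field to One Particle

The Proposition follows from two lemmas. The first bounds a local third moment. Let $K^+$ be the set of points within distance $4$ of $K$.

**Lemma 2.** *For admissible $\tau$, every cluster $K$ of a stage, every $z$, and $0<r\le L$,*
$$\int_{K^+\cap B(z,r)}p_r^3\le Cr^{-\tau}.$$

*Proof.* Let $I(r)$ be the supremum over $z$ of the cube root of the left side. The claim is trivial for $r\le1$. By monotonicity of $p_r$ and a bounded covering, it suffices to treat $1<r\le\frac1{10}\operatorname{diam}K$.

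Fix a small $\epsilon$. Choose a maximal $\epsilon r/2$-separated set of points $\xi\in B(z,2r)$ with $\operatorname{dist}(\xi,K)\ge\epsilon r$. It has $O(\epsilon^{-2})$ elements. Let $\Omega_\xi$ be the component of $\{|y-z|<3r\}\setminus K$ containing $\xi$. It is simply connected, because $K$ is connected and extends outside the disc. Let $G_\xi$ be its Green function with pole $\xi$, extended by zero.

Start a Brownian motion at $y\in B(z,r)$, and suppose that it reaches distance $r/2$ without hitting $K$. If it is then within $\epsilon r$ of $K$, it survives to distance $r$ with probability at most $C\sqrt\epsilon$, by (F1). Otherwise it has reached some $B(\xi,\epsilon r/2)$ without leaving $\Omega_\xi$, and $G_\xi\ge(\log2)/2\pi$ on that disc. Hence
$$p_r(y)\le C\sqrt\epsilon\,p_{r/2}(y)+C\sum_\xi G_\xi(y). \tag{6.1}$$

Let $f$ map the unit disc conformally onto $\Omega_\xi$, with $f(0)=\xi$. Then $|f'(0)|\ge\epsilon r$ and $|f-\xi|\le6r$, so Lemma 1 applies after normalization. Where $f(\zeta)\in K^+$, Koebe's theorem gives $(1-|\zeta|)|f'(\zeta)|\le16$, and hence
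$$|f'|^2\le C(1-|\zeta|)^{-2-\tau}|f'|^{-\tau}.$$
Choose $\kappa$ with $\mathcal B(-\tau)<\kappa<2-\tau$. Changing variables gives
$$\int_{K^+}G_\xi^3\le C_\epsilon r^{-\tau}\int_0^1\log^3(1/s)\,(1-s)^{-2-\tau-\kappa}\,ds\le C_\epsilon r^{-\tau}.$$

By (6.1) and Minkowski's inequality,
$$I(r)\le C\sqrt\epsilon\,I(r/2)+C_\epsilon r^{-\tau/3}.$$
Take $\epsilon$ so that $C\sqrt\epsilon\le\frac12<2^{-\tau/3}$, and iterate. ∎

The second lemma says that a typical point never sees a large field gradient at any time during the stage. Put $\Gamma=\max_{0\le i\le M}|\nabla u_i|^2$.

**Lemma 3.** *For every possible DLA list, $\int_{B(0,50L)}\Gamma\le C\log^2L$.*

*Proof.* Each $\delta_i$ is bounded and harmonic off $K_i$, and $\Delta\delta_i=\omega_{i-1}-\omega_i$. Therefore
$$\int_{\mathbb C}\nabla\delta_i\cdot\nabla\delta_j=\int\delta_j\,d(\omega_i-\omega_{i-1}).$$
Since $\delta_j$ vanishes on $K_{j-1}$, this is zero for $j>i$ and equals $\delta_i(\infty)$ for $j=i$. The gradients are thus orthogonal, with total energy
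$$\sum_i\delta_i(\infty)=\frac1{2\pi}\log\frac{\operatorname{cap}K_M}{\operatorname{cap}K_0}\le C. \tag{6.2}$$

Every partial sum $\nabla(u_0-u_i)$ splits into $O(\log L)$ sums over dyadic blocks of indices. By Cauchy–Schwarz, its square is at most $C\log L$ times the sum of the squares over all dyadic blocks. This bound does not depend on $i$. By orthogonality, the blocks of each of the $O(\log L)$ lengths have total energy at most $C$. Finally, $\int_{B(0,50L)}|\nabla u_0|^2\le C$ by Caccioppoli's inequality. ∎

*Proof of the Proposition.* Fix $i$, write $K=K_{i-1}$ and $u=u_{i-1}$, and take $z\in U\setminus K$. If the next particle lands at $x$, put $K'=K\cup B(x,1)$. By the maximum principle, the change in the field is
$$\delta^x(z)=\mathbb E_z\,u(\text{first point of }K'\text{ reached}). \tag{6.3}$$
Only hits in $B(x,1)$ contribute. Away from $z$, the hitting distribution is $\Delta G_{K'}(z,\cdot)$, and $G_{K'}\le G_K$. For $|x-z|>4$, (F3) therefore gives
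$$\delta^x(z)\le C\max_{B(x,1)}u\;\max_{B(x,2)}G_K(z,\cdot). \tag{6.4}$$

Divide $K$ into $A_{64}=K\cap B(z,64)$ and the sets
$$A_r=K\cap\{r/2<|x-z|\le r\},\qquad r=128,256,\ldots.$$
Consider only nonempty pieces, so that $r\le8L$. Put $\hat u_r=\max_{B(z,2r)}u$.

Suppose $r\ge128$. Symmetry of $G_K$, the submean inequality on $B(z,r/8)$, and (F2) show that $G_K(z,y)\le C$ whenever $|y-z|\ge r/4$. For $y$ within distance $4$ of $A_r$, optional stopping then gives
$$u(y)\le\hat u_r\,p_{r/8}(y),\qquad G_K(z,y)\le Cp_{r/8}(y). \tag{6.5}$$
By (6.4) and (F1),
$$\delta^x(z)\le C\hat u_r/r\qquad(x\in A_r). \tag{6.6}$$

Next cover $A_r$ by unit discs centered at a maximal 1-separated set of points $y\in A_r$. By (6.4) and (F3),
$$\int_{A_r}\delta^x(z)\,\omega_K(dx)\le C\sum_y\max_{B(y,3)}u^2\;\max_{B(y,3)}G_K(z,\cdot).$$
A nonnegative subharmonic function satisfies $\max_{B(y,3)}h^3\le C\int_{B(y,4)}h^3$. Using this, (6.5), and Lemma 2, we find
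$$\int_{A_r}\delta^x(z)\,\omega_K(dx)\le C\hat u_r^2\int_{K^+\cap B(z,2r)}p_{r/8}^3\le C\hat u_r^2r^{-\tau}. \tag{6.7}$$
For $r=64$, the final bounds in (6.6) and (6.7) follow directly from (6.3) and (F3).

Now apply (F2). With sums over dyadic $r\in[64,8L]$,
$$w_i(z)\le C\sum_rr^{-\tau}\int_{B(z,4r)}\Gamma,\qquad\delta_i(z)^2\le C\sum_rr^{-2}\int_{B(z,4r)}\Gamma.$$
These bounds hold trivially for $z\in K$, and their right sides do not depend on $i$. Integration over $z\in U$ and Lemma 3 give (5.1). ∎

## VII. Detecting Too Many Walkers

We prove Theorem 2 by exhibiting a test. The cluster lies to the right of the center of $U$, so the surplus walkers should tend to arrive from the left.

Let $h_i(z)$ be the expected real part of the first point of $K_i$ reached from $z$, and put $g_i=h_i-h_i(\infty)$. For $i<m$ we have $|g_i|\le16\rho$. The test statistic is
$$Y=\sum_{i=1}^mg_{i-1}(x_i).$$
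Under DLA its terms are martingale differences. Thus $\mathbb E_PY^2\le CL^2\bar m$, and $Y=o(NL)$ in probability.

### The drift

We claim that, for $\eta$ small enough and every possible DLA list,
$$\lambda\sum_{i=1}^{m-1}\int_Ug_i\delta_i\le-c\eta^2NL. \tag{7.1}$$
In the proof of this claim all constants are absolute.

Outside $B(z_0,16\rho)$, harmonic expansion and Harnack's inequality give
$$g_i=\operatorname{Re}\frac{\alpha_i}{z-z_0}+O\Big(\frac{\rho^3}{|z-z_0|^2}\Big),\qquad\delta_i=\delta_i(\infty)\Big(1+O\Big(\frac\rho{|z-z_0|}\Big)\Big),$$
with $|\alpha_i|\le C\rho^2$.

The function $\chi_i=\operatorname{Re}z-h_i$ vanishes on $K_i$. Green's formula on large discs gives, in the limit,
$$\int\nabla g_i\cdot\nabla\chi_i=-\pi\operatorname{Re}\alpha_i,\qquad\int\nabla g_i\cdot\nabla\operatorname{Re}z=\pi\operatorname{Re}\alpha_i.$$
Hence $2\pi\operatorname{Re}\alpha_i=\int_{\mathbb C}|\nabla g_i|^2$. The cluster $K_0$ contains two continua of diameter at least $\rho/4$ on which the values of $g_i$ differ by at least $\rho/2$. The Poincaré inequality, applied to truncations of $g_i$, gives $\operatorname{Re}\alpha_i\ge c\rho^2$.

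Since $\int_{U\setminus B(z_0,16\rho)}(z-z_0)^{-1}=-\pi z_0$, it follows that
$$\int_{U\setminus B(z_0,16\rho)}g_i\delta_i\le\delta_i(\infty)\big(-cL\rho^2+C\rho^3\log(1/\eta)\big).$$
We have $\operatorname{cap}K_0\le\rho$ and $\operatorname{cap}K_{m-1}\ge(7\rho-1)/4$, so $\sum_{i<m}\delta_i(\infty)\ge c$ as in (6.2). Inside $B(z_0,16\rho)$ we have $\sum_i\delta_i\le u_0\le C$, so that disc contributes $O(\rho^3)$ in total. This proves (7.1). We now fix $\eta$.

### The error terms

The maximum principle gives $|\chi_{i-1}|\le CLu_{i-1}$ on $U$. Also, $h_i-h_{i-1}$ is the expected value of $\chi_{i-1}$ at the first point of $K_i$ reached. Comparison with (6.3) shows that
$$|g_i-g_{i-1}|\le CL\big(\delta_i+\delta_i(\infty)\big). \tag{7.2}$$

With $n$ as in Sec. V, put $q_i=u_{i-1-n}-u_{i-1}$ and
$$\mathcal R=\sum_{i=1}^{m-1}\int_U\big(\delta_i+\delta_i(\infty)\big)q_i+\int_Uq_m.$$
We show that $\mathcal R=o(L^2)$ in $P$-probability. Take $\tau=1.32$, and let a bar denote $L^{-2}\int_U$. The function $q_i$ is determined by the first $i-1$ particles, and $\sum_iq_i\le Cn$. Replacing $\delta_i$ by $w_i$ and using (5.1), we get
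$$\mathbb E_P\sum_{i\le m}\big(\overline{\delta_iq_i}+\bar\delta_i\bar q_i\big)\le CnL^{-\tau}\log^2L\to0.$$
Averaging over circles gives $\delta_i(\infty)\le C\bar\delta_i$, which handles the sum in $\mathcal R$. For the last term,
$$\bar q_m^{\,2}\le\sum_{i<m}\bar\delta_i^{\,2}+2\sum_{i<m}\bar\delta_i\bar q_i,$$
and $\sum_i\bar\delta_i^{\,2}\le C\max_i\bar\delta_i\to0$ by (5.1).

Choose $m_*$ with $\bar m\ll m_*\ll N^2$. Let $\mathcal E$ be the set of lists with
$$x_i\in\partial K_{i-1}\ \ (i\le m),\qquad m\le m_*,\qquad\mathcal R\le\epsilon_LL^2,\qquad|Y|\le\epsilon_LNL.$$
If $\epsilon_L\to0$ slowly enough, then $P(\mathcal E)\to1$. It remains to show that $Q(\mathcal E)\to0$.

### The statistic under the algorithm

An overlapped walker is almost surely interior to the cluster. Thus, on $\mathcal E$, no overlap precedes the $m$th attachment. The following three statements hold on $\mathcal E$, apart from events of $Q$-probability $o(1)$.

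First, (5.6) holds for $i\le m$. Indeed, $\mu_i\ge\nu_i$ and $m\le CL^2$ imply $t_m\le L^3/\lambda$ with high probability. By (5.5), no walker present during that period outlives $T$. By Poisson tail bounds, no relevant interval of length $2T$ contains more than $n$ launches. Each window of length $T$ therefore contains at most $n$ attachments.

Second, the masses $a_i=\mu_i\{s=0\}$ satisfy $\sum_{i<m}a_i\le\log N$. This is because the indicator of no overlap so far, multiplied by $\exp\sum a_i$, is a mean-one martingale.

Third, conditionally on the past and on no overlap, the variable
$$g_i(x_{i+1})-\int_{0<s\le t_{i+1}-t_i}g_i\,d\mu_i$$
has mean zero and variance at most $CL^2$. Stopping after at most $m_*$ terms shows that the sum of these variables over $i<m$ is $o(NL)$.

By the last two statements,
$$Y=\sum_{i=0}^{m-1}\int_{0\le s\le t_{i+1}-t_i}g_i\,d\mu_i+o(NL).$$
Along a walker's path, $g_i$ is a bounded martingale until $K_i$ is hit, and it has mean zero at launch. The $i$th integral therefore equals $\lambda\int_Ug_i(v_i-v_{i+1})$.

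Write $e_i=v_i-u_{i-1}$, so that $e_0=0$ and $0\le e_i\le q_i+\vartheta$. Summation by parts gives
$$Y=\lambda\sum_{i=1}^{m-1}\int_Ug_i\delta_i+\lambda\sum_{i=1}^{m-1}\int_U(g_i-g_{i-1})e_i-\lambda\int_Ug_{m-1}e_m+o(NL).$$
By (7.2), the second and third terms are bounded in size by $C\lambda L(\mathcal R+L^{-20})=o(NL)$. By (7.1), $Y\le-cNL$, which contradicts the definition of $\mathcal E$. Hence $Q(\mathcal E)\to0$. ∎

## VIII. Conclusions

Avoiding interferences is sufficient for sampling planar DLA, but it is not necessary for asymptotically exact sampling. An equilibrated Poisson stream reproduces the entire ordered history with $L^a$ simultaneous walkers, for every $a<0.66$ by published estimates and every $a<\sqrt3-1$ by Ref. [4].

We have not determined the exact threshold. Halsey's relation [13] suggests that, on typical DLA clusters, the fractal dimension $D$ should take the place of $\tau$. We therefore conjecture that the threshold is $N=M^{1/2+o(1)}\approx L^{0.86}$, in agreement with Theorem 2. Our proof falls short of this because it uses a third-moment bound valid for every connected set.

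Two other limits of the result should be noted. It does not cover the original PDLA rule, in which launches are triggered by attachments. Also, the gain of a factor of order $N$ is measured on the walkers' common clock, and it does not give a new value for the parallel-machine dynamic exponent of Ref. [2].
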